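# Polynomial-Size Linear Formulations of Single-Unit Scheduling Have a Logarithmic Worst-Case Gap for Weighted Variable Lifetimes

Claude

*Autonomous unpublished manuscript*

Abstract— **The ILP formulation of the scheduling problem analyzed by Chaudhuri, Walker, and Mitchell [1] can be tightened with additional inequalities and variables. We determine how far this can go when the objective is the total lifetime of the variables, weighted by their widths. We consider acyclic graphs with $\nu$ uni-cycle operations and one functional unit, and linear formulations that may depend on the graph but not on the widths. For infinitely many $\nu$, we give a graph on which every formulation of polynomial size has integrality gap $\Omega(\log\nu)$, and on which a constant gap requires $2^{\nu^{\Omega(1)}}$ inequalities. No complexity assumption is used. An adaptation of an argument of Rao and Richa shows that $O(\nu^3)$ added inequalities achieve gap $O(\log\nu)$, so the first bound is tight. The lower bounds also hold for minimum bisection, minimum linear arrangement, and uniform sparsest cut, when the graph enters only through the objective.**

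## I. Introduction

An ILP-based scheduler depends on the bound supplied by its LP-relaxation. Chaudhuri, Walker, and Mitchell [1] showed that the assignment constraints define an integral polytope together with either the timing or the resource constraints. They proposed to improve the full formulation by adding valid inequalities that combine timing and resources. They also observed that the solver branched much more once live variables were included in the model.

We prove a limit on this program. Our objective is the number of live bits, summed over all control steps. For this objective, with one functional unit (FU), the relaxation in [1] can miss the optimum by a factor of $\nu-1$. Polynomially many inequalities can reduce the factor to $\Theta(\log\nu)$, and no further.

### A. Background

A relaxation can be tightened by preprocessing, by valid inequalities, or by auxiliary variables. To cover all three, we allow any polyhedron whose projection contains the feasible schedules, and count only its inequalities. As in [1], the constraints are fixed first and are then used with any objective.

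Yannakakis [2] showed that a small polyhedron of this kind gives a short nonnegative factorization of a matrix of slacks. Our lower bound excludes such a factorization.

### B. Previous Work

Minimizing total lifetime on one processor is a form of the storage-time product problem [3]. Rao and Richa [4] obtained logarithmic approximations for that problem and for minimum linear arrangement, using the spreading constraints of Even, Naor, Rao, and Schieber [5]. The related LP of Leighton and Rao [6] has gap $\Theta(\log n)$ for uniform sparsest cut.

Charikar, Makarychev, and Makarychev [7] showed that gaps for cut problems survive in the Sherali–Adams hierarchy. Their sparsest cut bounds have essentially the two forms that appear in Theorem 1, but they concern that hierarchy only.

Chan, Lee, Raghavendra, and Steurer [8], and Kothari, Meka, and Raghavendra [9], transferred Sherali–Adams gaps for constraint satisfaction to arbitrary LPs. Building on [8], Braun, Pokutta, and Roy [10] excluded constant gaps for balanced separator with nonuniform demands. These transfers plant a hard instance on a small fraction of the variables. That does not work here, because a schedule can execute the few planted operations consecutively, just as a bisection can put all planted vertices on one side.

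Brown-Cohen and Raghavendra [11] avoided such planting for random constraint satisfaction, by decomposing distributions on instances. Their theorem requires at least pairwise uniformity, which cut constraints lack. Exponential bounds for constraint satisfaction and other problems, including bounds for semidefinite formulations, appear in [12], [13]. To our knowledge, no logarithmic gap against all polynomial-size LPs was known for lifetimes, bisection, linear arrangement, or uniform sparsest cut.

### C. Motivation and Outline of the Paper

We need a transfer theorem in which the hard instance occupies the whole graph. Theorem 3 provides one. It hides the instance by permuting and shifting its coordinates, and it uses the fact that the fractional solutions have short-range correlations.

Section II gives the model and the results. Section III constructs the hard objectives, and Section IV constructs locally consistent solutions for them. Section V proves the transfer theorem, and Section VI derives the gaps. Section VII gives the matching formulation.

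## II. Preliminaries

We consider an acyclic control/data flow graph (cdfg) with $\nu$ uni-cycle operations, one FU, and $T\ge\nu$ control steps. An arc $i\to j$ means that $o_j$ reads the variable produced by $o_i$, so $o_j$ must be scheduled later than $o_i$. Following [1, Sec. VIII-B], each operation with readers has a dummy node $d_i$. The dummy uses no FU and is scheduled no earlier than any reader of $o_i$.

Let $x_{i,s}$ indicate that node $i$ is scheduled in step $s$. The start time of $i$ and the lifetime of its variable are the linear functions
$$t_i=\sum_s s\,x_{i,s},\qquad \ell_i=t_{d_i}-t_i .$$
Thus $\ell_i$ is the sum, over all steps, of the liveness indicator (20) of [1]. Given widths $w\ge0$, let $z_{IP}(w)$ be the minimum of $\sum_i w_i\ell_i$ over the feasible schedules.

*Definition 1:* A *formulation* is a polyhedron, in $x$ and any auxiliary variables, whose projection contains every feasible schedule. It may depend on the cdfg and on $T$, but not on $w$. Its *size* is its number of inequalities. Let $z_{LP}(w)$ be the infimum of $\sum_i w_i\ell_i$ over it. Its *gap* is the least $\rho$ such that $z_{LP}(w)\ge z_{IP}(w)/\rho$ for all $w\ge0$, and is infinite if there is no such $\rho$.

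For example, let one operation have $\nu-1$ readers, with $T=3\nu$ and width 1. Then $z_{IP}=\nu-1$. Spread the producer uniformly over steps $\nu+1,\dots,2\nu$, and place every other node one step later. This point satisfies constraints (A), (T), and (R) of [1] and has lifetime 1. With one FU, the inequalities (14) of [1] coincide with (R). Every positive coordinate of the point is used by some feasible schedule, so shortening the schedule intervals cannot remove it either.

Logarithms are to base 2. Define
$$\Gamma(n,k)=\frac{\log n}{k}+\sqrt{\frac{\log n}{\log(k\log n)}}\;.$$

**Theorem 1:** There are a constant $c>0$ and an infinite family of one-FU instances, with cdfgs of depth two, such that the following holds. For every integer $1\le k\le\nu^{1/300}$, every formulation of size at most $\nu^k$ has gap at least $c\,\Gamma(\nu,k)$. Widths in $\{0,1\}$ suffice.

For fixed $k$, the gap is $\Omega(\log\nu)$. Taking $k$ to be a small power of $\nu$ shows that a constant gap $\rho$ requires size $2^{\nu^{\Omega(1/\rho^2)}}$.

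**Theorem 2:** For every instance of the above model, adding $O(\nu^3)$ variables and constraints to (A), (T), and (R) gives a formulation with gap $O(\log\nu)$.

## III. The Hard Objective Functions

Lubotzky, Phillips, and Sarnak [14] give infinitely many 6-regular graphs with $N$ vertices, girth at least $\frac23\log_5N-O(1)$, and second eigenvalue at most $2\sqrt5$. Fix such a graph $G$ on $[N]$. Throughout, $N$ is sufficiently large.

Put $L=\lfloor(\log N)/30\rfloor$. The girth of $G$ exceeds $8L$, and each ball of radius $L$ has at most $N^{0.1}$ vertices.

Choose $q=2^a$ with $\log N\le q<2\log N$, and put
$$Z=\mathbb F_2^a,\qquad V=[N]\times Z,\qquad n=Nq .$$
Given shifts $s_e\in Z$ on the edges of $G$, let $H$ be the graph on $V$ that joins $(j,c)$ to $(j',c+s_e)$ for every edge $e=jj'$ and every $c\in Z$. It is 6-regular. The analysis of such lifts through signed graphs is standard; see [15].

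*Lemma 1:* The shifts can be chosen so that every $X\subseteq V$ has at least $|X|(n-|X|)/(18n)$ edges of $H$ leaving it.

*Proof:* The Laplacian of $H$ has one block for each character $\chi$ of $Z$, with quadratic form
$$Q_\chi(f)=\sum_{e=jj'}\bigl(f_j-\chi(s_e)f_{j'}\bigr)^2 .$$
The trivial character gives the Laplacian of $G$, whose second smallest eigenvalue exceeds 1. It therefore suffices to show that $Q_\chi(f)\ge\|f\|^2/18$ for every nontrivial $\chi$.

Choose the shifts independently and uniformly. Fix a nontrivial $\chi$ and $y\in\{\pm1\}^N$. By Hoeffding's inequality, the probability that fewer than $0.3N$ of the $3N$ terms of $Q_\chi(y)$ are nonzero is at most $e^{-0.96N}$. Since $q2^Ne^{-0.96N}<1$, some choice gives $Q_\chi(y)\ge1.2N$ for all such $\chi$ and $y$.

Now write $f_j=y_j(\bar f+g_j)$, where $y_j=\pm1$ is the sign of $f_j$ and $\bar f$ is the mean of $|f|$. The spectral gap of $G$, applied to $|f|$, gives $\|g\|^2\le Q_\chi(f)$. Also $Q_\chi(yg)\le12\|g\|^2$. The triangle inequality for $\sqrt{Q_\chi}$ gives
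$$1.2N\bar f^{\,2}\le Q_\chi(\bar fy)\le(1+\sqrt{12})^2Q_\chi(f).$$
Hence $\|f\|^2=N\bar f^{\,2}+\|g\|^2\le18\,Q_\chi(f)$. □

Fix these shifts. For a permutation $\pi$ of $[N]$ and $\sigma\in Z^N$, let $H_{\pi,\sigma}$ be the image of $H$ under
$$(j,c)\mapsto(\pi(j),\,c+\sigma_j).$$
These graphs will serve as the objectives.

The solutions will be indexed by $b\in Z^N$. Give the vertex $(j,c)$ the *label* $c+b_j$. Every label is used exactly $N$ times. For $c\in Z$ let $\operatorname{val}(c)=\sum_{i=1}^a2^{-i}c_i$. For vertices $u,v$ with labels $c,c'$, put
$$D_b(u,v)=\operatorname{val}(c+c')\ \ge\ |\operatorname{val}(c)-\operatorname{val}(c')| .$$
With $z_j=\sigma_j+b_{\pi(j)}$, the average of $D_b$ over the edges of $H_{\pi,\sigma}$ is
$$F(z)=\frac1{3N}\sum_{e=jj'}\operatorname{val}(z_j+z_{j'}+s_e). \tag{1}$$

## IV. Locally Consistent Solutions

*Definition 2:* A *$d$-local system* assigns a distribution $\mu_I$ on $Z^I$ to every $I\subseteq[N]$ with $|I|\le d$, subject to two conditions:

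1. If $I'\subseteq I$, then $\mu_{I'}$ is the marginal of $\mu_I$.
2. If $j\in I$ has distance greater than $L$ in $G$ from the rest of $I$, then under $\mu_I$ the coordinate $z_j$ is uniform and independent of the others.

*Proposition 1:* For every $d\ge2$, there is a $d$-local system in which, for each edge $e=jj'$, the expectation of $\operatorname{val}(z_j+z_{j'}+s_e)$ is at most
$$\varepsilon=\min\Bigl\{\,2d/L,\ \sqrt{6\ln(dL)/L}\,\Bigr\}.$$

We take the $a$ bits independently. It then suffices to treat $Z=\mathbb F_2$ with arbitrary shifts, and to violate each equation $z_j+z_{j'}=s_e$ with probability at most $\varepsilon$. The next two subsections prove the two bounds.

The use of tree-like neighborhoods, and of Gaussian vectors with geometrically decaying correlations, follows [7]. We give full proofs because we need condition 2.

### A. The First Bound

For nonempty $S\subseteq[N]$, let $\tau(S)$ be the least number of edges in a connected subgraph of $G$ containing $S$. Put $g(\tau)=\max\{0,1-\tau/L\}^d$. For $\emptyset\ne S\subseteq I$, define
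$$r_I(S)=\sum_{S\subseteq S'\subseteq I}(-1)^{|S'\setminus S|}\,g(\tau(S')) .$$

*Claim 1:* If $|I|\le d$, then $r_I(S)\ge0$. Moreover, $r_I(S)=0$ when $\tau(S)\ge L$.

*Proof:* If $\tau(S)\ge L$, every term vanishes. Otherwise, the ball of radius $L$ about a point of $S$ is a tree, and only sets $S'$ inside it contribute. Let $P_1,\dots,P_p$, with $p<d$, be the edge sets of the paths from the points of $I\setminus S$ in this tree to the subtree spanned by $S$. Then
$$r_I(S)=\sum_{J\subseteq[p]}(-1)^{|J|}\,g\Bigl(\tau(S)+\Bigl|\bigcup_{i\in J}P_i\Bigr|\Bigr).$$

Introduce a Boolean variable $y_e$ for each edge. Consider the multilinear polynomial of the event that every $P_i$ contains an edge with $y_e=0$. By inclusion-exclusion, replacing each monomial of degree $i$ by $g(\tau(S)+i)$ turns this polynomial into $r_I(S)$.

Scan the paths in turn, leaving each path as soon as it is known to contain a zero. This partitions the event into subcubes with at most $p$ zeros each. The polynomial is therefore a sum of terms
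$$\prod_{e\in E_1}y_e\prod_{e\in E_0}(1-y_e),\qquad E_0\cap E_1=\emptyset,\quad |E_0|<d .$$
The replacement turns such a term into $(-1)^{|E_0|}$ times a forward difference of $g$ of order $|E_0|$. This is nonnegative, because $g$ has $d-1$ continuous derivatives and $(-1)^ig^{(i)}\ge0$ for $i<d$. □

If $\tau(S)<L$, exactly two assignments to $S$ extend to a solution of the equations on the tree spanned by $S$. Give each of them an independent exponential clock of rate $r_I(S)/2$. Let $z_j$ take its value from the earliest assignment whose set contains $j$. This defines $\mu_I$.

By Möbius inversion, the rates of the sets containing $S$ sum to $g(\tau(S))$, which does not depend on $I$. Hence, for $\emptyset\ne S_0\subseteq I'\subseteq I$,
$$\sum_{S:\,S\cap I'=S_0}r_I(S)=r_{I'}(S_0).$$
The two assignments to $S$ restrict to the two assignments to $S_0$. A minimum of independent exponential clocks is exponential with the summed rate, so condition 1 follows. A distant point belongs to no set of positive rate except its singleton, which gives condition 2.

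Finally, let $I$ be an edge. Its equation can fail only if a singleton clock rings first. This has probability $2(1-g(1))/(2-g(1))\le2d/L$.

### B. The Second Bound

Put $\eta=6\ln(dL)/L$. We may assume $\eta<1$, and we put $\theta=1-\eta$. The *sign* of a walk is the product of $(-1)^{s_e}$ over its edges. If $j$ and $j'$ are joined by a path of length $i\le L$, let $K_{jj'}$ be $\theta^i$ times the sign of that unique path. Otherwise let $K_{jj'}=0$.

*Claim 2:* For $|I|\le d$, the matrix $K_{I\times I}+\eta\,\mathrm{Id}$ is positive semidefinite.

*Proof:* Consider the union of the paths of length at most $L$ between points of $I$. It has $M\le d^2L$ vertices. In this subgraph, let $A_i$ be the matrix of signed counts of nonbacktracking walks of length $i$, and let $\Delta$ be the degree matrix.

By the girth bound, at most $M$ such walks of length at most $L$ start at any vertex. Hence at most $M^{p+1}$ of them have length in $(pL,(p+1)L]$. Since $\theta^L\le(dL)^{-6}$, a bound on the absolute row sums gives
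$$\Bigl\|\sum_{i>L}\theta^iA_i\Bigr\|\le\sum_{p\ge1}\theta^{pL}M^{p+1}\le2\theta^LM^2\le\eta .$$
In particular, $W(\xi)=\sum_{i\ge0}\xi^iA_i$ is symmetric and continuous for $0\le\xi\le\theta$.

The standard recurrences are $A_1^2=A_2+\Delta$ and $A_iA_1=A_{i+1}+A_{i-1}(\Delta-\mathrm{Id})$ for $i\ge2$. They give
$$W(\xi)\bigl(\mathrm{Id}-\xi A_1+\xi^2(\Delta-\mathrm{Id})\bigr)=(1-\xi^2)\,\mathrm{Id}.$$
Thus $W(\xi)$ is never singular. As $W(0)=\mathrm{Id}$, the matrix $W(\theta)$ is positive definite. The claim follows because $K_{I\times I}$ is a principal submatrix of $\sum_{i\le L}\theta^iA_i$. □

Let $\mu_I$ be the law of the sign bits of a centered Gaussian vector with this covariance. Both conditions of Definition 2 hold. Across an edge, the correlation has the required sign and has magnitude $\theta/(1+\eta)\ge1-2\eta$. The equation therefore fails with probability at most $\arccos(1-2\eta)/\pi\le\sqrt\eta$. This completes the proof of Proposition 1.

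## V. From Local Solutions to Arbitrary Formulations

For $\alpha\in Z^N$, let $\chi_\alpha$ be the corresponding character, and let $|\alpha|$ be the number of nonzero coordinates. Fourier coefficients, norms, and densities refer to the uniform measure. A $d$-local system defines the linear functional
$$\mathcal L(f)=\sum_{|\alpha|\le d}\hat f(\alpha)\;\mathbb E_{\mu_{\operatorname{supp}\alpha}}\chi_\alpha .$$
If $f$ depends only on a set $I$ of at most $d$ coordinates, then $\mathcal L(f)=\mathbb E_{\mu_I}f$. For every $f$, counting the terms gives
$$|\mathcal L(f)|\le(Nq)^d\,\mathbb E|f| . \tag{2}$$

**Theorem 3:** Let $d$ be even, with $2\le d\le N^{0.02}$, and let $\mathcal L$ come from a $d$-local system. Let $f:Z^N\to[0,1]$. Suppose that the matrix with rows $(\pi,\sigma)$, columns $b$, and entries $f(\sigma+b\circ\pi)$ is a sum of $R\le N^{d/50}$ nonnegative matrices of rank one. Then $\mathcal L(f)\ge-N^{-0.04}$.

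The proof occupies the rest of this section. Put $B=\lceil2d\log(Nq)\rceil$.

### A. Decomposing the Factorization

Write $\omega=(\pi,\sigma)$ and $\omega_j=(\pi(j),\sigma_j)$. Normalize the factorization as
$$f(\sigma+b\circ\pi)=\sum_l\lambda_l\,\varphi_l(\omega)\,\psi_l(b),$$
where $\varphi_l$ and $\psi_l$ are densities. Since $f\le1$, we have $\sum_l\lambda_l\le1$, $\lambda_l\varphi_l\le1$, and $\lambda_l\psi_l\le1$.

Averaging over all $(\omega,b)$ with a given value of $z=\sigma+b\circ\pi$ gives $f=\sum_l\lambda_lp_l$. Here $p_l$ is the density of $z$ when $\omega\sim\varphi_l$ and $b\sim\psi_l$ are independent.

Fix $l$ and drop the subscript. The *mass* of an event is $\lambda$ times its probability. We apply the density-restoring partition of [16] to the objectives, in the spirit of [11].

Let $\Omega$ be the set of rows not yet removed, and let $m$ be its mass. While $m\ge2^{-B}$, choose a largest set $I$, possibly empty, for which some value $\kappa$ satisfies
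$$\Pr[\omega_I=\kappa\mid\Omega]\ge(qN^{0.9})^{-|I|}.$$
Then remove the *class* $\Omega\cap\{\omega_I=\kappa\}$.

Put $h=|I|$. The uniform probability of $\omega_I=\kappa$ is at most $(e/(qN))^h$. This also bounds the mass of the class, because $\lambda\varphi\le1$. That mass is at least $m(qN^{0.9})^{-h}$, so
$$2^{-B}\le m\le(eN^{-0.1})^h . \tag{3}$$
In particular, $h\le B$.

Next, split each class according to the value of $b$ on the fixed set $\pi(I)$. Discard the values of probability less than $2^{-B}q^{-h}/\lambda$, and call the remaining parts *pieces*. In a piece, $\omega$ and $b$ are independent and $z_I$ is constant. A piece has three further properties.

(a) For $J$ disjoint from $I$, each value of $\pi|_J$ has probability at most $N^{-0.9|J|}$. This follows from the maximality of $I$, by summing over $\sigma_J$.

(b) The density of $\omega$, relative to the uniform measure on $\{\omega_I=\kappa\}$, is at most $(eN^{-0.1})^h/m\le2^B$.

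(c) The density of $b$ on the coordinates outside $\pi(I)$ is at most $2^B$. This follows from $\lambda\psi\le1$ and the rule for discarding.

For each $l$, the unremoved rows have mass at most $2^{-B}$, and so do the discarded parts. Summing over $l$, we obtain
$$f=\sum_{\text{pieces }P}m_P\,p_P+f_0,\qquad f_0\ge0,\qquad \mathbb Ef_0\le2R\,2^{-B}, \tag{4}$$
where $m_P$ is the mass of $P$ and $p_P$ is its density of $z$. The masses sum to at most 1.

The pieces with $|I|=h$ have total mass at most $R(eN^{-0.1})^h$. To see this, apply (3), for each $l$, to the first class removed with that value of $h$.

### B. The Fourier Coefficients of a Piece

We use the general hypercontractive inequality [17, Ch. 10]. It states that a function $g$ on a power of $Z$, whose Fourier coefficients vanish for $|\alpha|>r$, satisfies $\|g\|_B\le(qB)^{r/2}\|g\|_2$. A density $\psi$ has $\|\psi\|_{B/(B-1)}\le\|\psi\|_\infty^{1/B}$. Hölder's inequality, applied to $\psi$ and its part of degree at most $r$, therefore gives
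$$\sum_{|\alpha|\le r}\hat\psi(\alpha)^2\le(qB)^r\,\|\psi\|_\infty^{2/B}. \tag{5}$$

Fix a piece. Let $\mathcal J_r$ be the set of $\gamma$ supported outside $I$, with $|\gamma|=r$, such that every point of $\operatorname{supp}\gamma$ is within distance $L$ of another point of $I\cup\operatorname{supp}\gamma$.

*Lemma 2:* For $1\le r\le d$, with expectations taken in the piece,
$$\sum_{\gamma\in\mathcal J_r}|\mathbb E\chi_\gamma(z)|\le N^{-0.1r}.$$

*Proof:* We first count $\mathcal J_r$. Join two points of a support when their distance is at most $L$. List the points component by component, so that each point except the first of its component is joined to an earlier one.

A singleton component is within distance $L$ of $I$. Thus all but at most $r/2$ points are within distance $L$ of $I$ or of an earlier point. Each such point has at most $(r+h)N^{0.1}\le2BN^{0.1}$ possible values. We choose the exceptional positions in the list, then the points, and then the entries of $\gamma$. This gives
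$$|\mathcal J_r|\le2^rN^{r/2}(2BN^{0.1})^rq^r=(4qBN^{0.6})^r. \tag{6}$$

Let $\psi'$ be the density in (c), and let $\pi\gamma$ denote $\gamma$ with its coordinates moved by $\pi$. Put $u_\pi(\gamma)=\mathbb E[\chi_\gamma(\sigma)\mid\pi]$. Independence gives
$$\mathbb E\chi_\gamma(z)=\mathbb E_\pi\bigl[u_\pi(\gamma)\,\widehat{\psi'}(\pi\gamma)\bigr].$$

Let $g(\pi)$ be the density of $\pi$ relative to the uniform measure on permutations with the fixed values on $I$. By (b), the conditional density of $\sigma$ outside $I$ is at most $2^B/g(\pi)$. By (5) and Jensen's inequality,
$$\mathbb E_\pi\sum_{\gamma\in\mathcal J_r}u_\pi(\gamma)^2\le4(qB)^r\,\mathbb E_{\rm unif}\,g^{1-2/B}\le4(qB)^r .$$

By (a), for fixed $\gamma$, each value of $\pi\gamma$ has probability at most $r!\,N^{-0.9r}$. By (c) and (5),
$$\mathbb E_\pi\sum_{\gamma\in\mathcal J_r}\widehat{\psi'}(\pi\gamma)^2\le|\mathcal J_r|\;r!\,N^{-0.9r}\cdot4(qB)^r .$$

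Now apply the Cauchy–Schwarz inequality, (6), and $r!\le B^r$. The sum in the lemma is at most $4(2q^{3/2}B^2N^{-0.15})^r$. This is at most $N^{-0.1r}$, because $q^{3/2}B^2\le N^{0.04+o(1)}$. □

### C. Proof of Theorem 3

Consider a piece with $|I|=h$ on which $z_I=\zeta$, and put $E(z)=q^h\,\mathbf 1[z_I=\zeta]$. Its density is
$$p_P=\sum_{\gamma\text{ supported outside }I}\bigl(\mathbb E\chi_\gamma(z)\bigr)\,E\chi_\gamma .$$
The function $E$ is a signed sum of $q^h$ characters supported in $I$. Hence $|\mathcal L(E\chi_\gamma)|\le q^h$.

For $\gamma\ne0$, the value $\mathcal L(E\chi_\gamma)$ vanishes unless $\gamma\in\mathcal J_r$ for some $r\le d$. This follows from the definition of $\mathcal L$ and condition 2 of Definition 2. Lemma 2 now gives $\mathcal L(p_P)\ge-2q^h$ for every piece.

Suppose that $h\le d/2$. If $|\gamma|\le d/2$, then $E\chi_\gamma$ depends on at most $d$ coordinates, so $|\mathcal L(E\chi_\gamma)|\le\mathcal L(E)$. Therefore
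$$\mathcal L(p_P)\ge\mathcal L(E)\Bigl(1-\sum_{r\ge1}N^{-0.1r}\Bigr)-q^{d/2}\sum_{r>d/2}N^{-0.1r}\ge-N^{-0.045d}.$$

Substitute these bounds in (4), and use (2) for $f_0$:
$$\mathcal L(f)\ge-N^{-0.045d}-2R\sum_{h>d/2}(eqN^{-0.1})^h-2R\,2^{-B}(Nq)^d .$$
We have $R\le N^{0.02d}$ and $eq\le N^{0.01}$, so each of the three terms has magnitude at most $N^{-0.025d}$. Since $d\ge2$, their sum has magnitude at most $N^{-0.04}$. □

## VI. The Gap of an Arbitrary Formulation

*Proposition 2:* Let $1\le k\le n^{0.01}$ be an integer. Let $P$ be a polyhedron with at most $n^k$ inequalities, and let $\delta_{uv}$ be a linear function on $P$ for each pair of vertices of $V$. Suppose that for every $b\in Z^N$ some point of $P$ satisfies
$$\delta_{uv}\le D_b(u,v)+1/q\quad\text{for all pairs }uv. \tag{7}$$
Then, for some $(\pi,\sigma)$, the average of $\delta$ over the edges of $H_{\pi,\sigma}$ has infimum at most $O(1/\Gamma(n,k))$ on $P$.

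*Proof:* Let $\beta$ be the least of these infima. Since $1/q=O(1/\Gamma(n,k))$, we may assume $\beta\ge1/q$. For each $b$, fix a point satisfying (7), and let $\delta^b$ be the value of $\delta$ there.

By LP duality, each objective minus $\beta$ equals, on $P$, a nonnegative constant plus a nonnegative combination of the slacks. Thus the matrix
$$\frac1{3n}\sum_{uv\in H_{\pi,\sigma}}\delta^b_{uv}-\beta$$
is a sum of at most $n^k+1$ nonnegative matrices of rank one. For every pair $uv$, add the nonnegative matrix
$$\frac1{3n}\,\mathbf 1[uv\in H_{\pi,\sigma}]\cdot\bigl(D_b(u,v)+1/q-\delta^b_{uv}\bigr),$$
which has rank at most one. By (1), the result is $f(\sigma+b\circ\pi)$ with $f=F+1/q-\beta$. This function takes values in $[0,1]$, and the number of terms is at most $n^k+1+n^2\le N^{5k}$.

Apply Theorem 3 with $d=250k$ and the system of Proposition 1. Since $\mathcal L(F)\le\varepsilon$, we obtain
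$$\beta\le\varepsilon+1/q+N^{-0.04}=O(1/\Gamma(n,k)).\qquad\square$$

For use below, sort $V$ by the value of the labels under $b$, and let $\operatorname{pos}_b(u)\in[n]$ be the position of $u$. Each label occurs $N=n/q$ times, so
$$|\operatorname{pos}_b(u)-\operatorname{pos}_b(v)|\le n\bigl(D_b(u,v)+1/q\bigr). \tag{8}$$

### A. The Scheduling Problem

*Proof of Theorem 1:* For each $u\in V$, create a *group* of $n$ operations. For each pair $uv$, create one operation $o_{uv}$ whose variable is read by all operations of groups $u$ and $v$. Thus $\nu=n^2+\binom n2$. Take $T=2n^2$.

Given $(\pi,\sigma)$, let $w_{uv}=1$ on the edges of $H_{\pi,\sigma}$, and let $w_{uv}=0$ elsewhere.

We first bound $z_{IP}$. In any schedule, consider the boundary just after the $p$-th group operation, where $n^2/4\le p\le3n^2/4$. At most $p/n$ groups are finished, and at least $p/n$ have started. Choose a set $X$ of $\lfloor p/n\rfloor$ started groups that contains all the finished ones. Since 4 divides $n$, we have $n/4\le|X|\le3n/4$.

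The variable of every edge leaving $X$ is live across this boundary. By Lemma 1, there are at least $n/96$ such edges. Summing over $p$ gives $z_{IP}(w)\ge n^3/192$.

Next we construct a schedule for each $b$. Divide the control steps into $n$ blocks of length $2n$. Execute group $u$ in the second half of block $\operatorname{pos}_b(u)$. In the first half of that block, execute every $o_{uv}$ with $\operatorname{pos}_b(v)>\operatorname{pos}_b(u)$. Place each dummy at its last reader. Then
$$\ell_{uv}\le2n\bigl(|\operatorname{pos}_b(u)-\operatorname{pos}_b(v)|+1\bigr)\le4n\,|\operatorname{pos}_b(u)-\operatorname{pos}_b(v)| .$$
By (8), every formulation satisfies (7) with $\delta=\ell/(4n^2)$.

Finally, $\nu^k\le n^{3k}$ and $3k\le n^{0.01}$. Proposition 2 gives an objective with $z_{LP}(w)\le O(n^3/\Gamma(n,3k))$. The theorem follows, since $\Gamma(n,3k)=\Theta(\Gamma(\nu,k))$. □

### B. Bisection, Linear Arrangement, and Sparsest Cut

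Each of these problems minimizes, over a fixed set of vectors indexed by pairs of vertices, the sum of the entries on the edges of the input graph. The vectors are as follows:

- For *minimum bisection*, they are the cut vectors of the sets of size $n/2$.
- For *minimum linear arrangement*, they are the distance vectors of the orderings.
- For *uniform sparsest cut*, they are the cut vectors of the nonempty proper subsets $X$, divided by $|X|(n-|X|)$.

A formulation is a polyhedron, depending only on $n$, whose projection contains these vectors.

*Corollary 1:* For infinitely many $n$ and all integers $1\le k\le n^{0.01}$, every formulation of size at most $n^k$ for any of these three problems has gap $\Omega(\Gamma(n,k))$ on some 6-regular graph.

*Proof:* The first bit of the labels defines a bisection whose cut vector is at most $2D_b$. Together with (8), this shows that (7) holds when the three kinds of vectors are multiplied by $1/2$, $1/n$, and $n^2/8$, respectively. After this scaling, Lemma 1 shows that every feasible vector has average $\Omega(1)$ over the edges of every $H_{\pi,\sigma}$. Now apply Proposition 2. □

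Hence the $O(\log n)$ gaps of [6] for uniform sparsest cut, and of [4] for linear arrangement, are optimal up to a constant factor among polynomial-size linear formulations. For uniform sparsest cut, a polynomial-size semidefinite program achieves $O(\sqrt{\log n})$ [18]. The restriction to linear formulations is therefore necessary in that case.

## VII. Tightening the Formulation

We now prove Theorem 2. The constraints are a compact form of the spreading constraints of [5]. The rounding is that of Rao and Richa [4], adapted to variables with several readers.

For operations $i,j$, add variables $y_{ij}$, and require $y$ to be a pseudometric. Also require
$$y_{ij}=t_j-t_i\quad\text{for every arc }i\to j, \tag{9}$$
$$\sum_j\max\{0,\,r-y_{ij}\}\le r^2\quad\text{for all }i\text{ and }r=1,\dots,\nu. \tag{10}$$
With one auxiliary variable for each maximum, these are $O(\nu^3)$ linear constraints. A feasible schedule satisfies them with $y_{ij}=|t_i-t_j|$, because its start times are distinct integers.

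*Proof of Theorem 2:* Take a fractional solution of value $W=\sum_iw_i\ell_i$. Constraints (A) and (T) imply $1\le t_j-t_i\le\ell_i$ for every arc $i\to j$. In particular $\sum_iw_i\le W$, and we may assume $W>0$. We order the operations recursively.

Let $U$ be the current set, with $p=|U|\ge2$, and fix $v\in U$. Constraint (10) with $r=\lceil p/2\rceil$ shows that some $u\in U$ has $y_{vu}\ge r(p-r)/p\ge p/6$. One of the two functions $j\mapsto t_j\pm y_{vj}$ therefore has range at least $p/6$ on $U$. Call it $g$. By (9) and the triangle inequality,
$$0\le g(j)-g(i)\le2\ell_i\quad\text{for every arc }i\to j. \tag{11}$$

Call a variable *internal* if its producer and all its readers lie in $U$. A threshold $\xi\in[\min_Ug,\max_Ug)$ divides $U$ into $\{g\le\xi\}$ and $\{g>\xi\}$. Let $c(\xi)\le W$ be the total width of the internal variables that it splits.

Put the thresholds with $c(\xi)\le W/\nu^2$ in one class. Divide the others into $O(\log\nu)$ classes, in each of which $c$ varies by a factor of at most 2. Some class $C$ has measure $\Omega(p/\log\nu)$. Let $c^*$ be the maximum of $c$ on $C$.

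Cut $U$ at all thresholds in $C$. Place the resulting nonempty parts $U_1,U_2,\dots$ in increasing order of $g$, and recurse on each. There are at least two parts. By (11), the final order respects every arc. Execute it in steps $1,\dots,\nu$, with each dummy at its last reader.

The lifetime of an internal variable split here is at most the sum of $|U_h|+|U_{h+1}|$ over the boundaries that it crosses. These variables therefore cost at most $2pc^*$ in total.

If $C$ is the first class, this cost is at most $2W/\nu$. There are fewer than $\nu$ recursive calls that cut a set, so such calls cost at most $2W$ altogether. Otherwise, (11) gives
$$\sum_{i\text{ split here}}2w_i\ell_i\ \ge\ \int_Cc(\xi)\,d\xi\ =\ \Omega(pc^*/\log\nu).$$
The cost is then $O(\log\nu)$ times the fractional cost of the variables split here. Each variable is split exactly once while it is internal, so the schedule costs $O(W\log\nu)$. □

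## VIII. Summary and Conclusion

For weighted total lifetime on one FU, the formulation of [1] can have a gap linear in the number of operations, even after both of its tightening methods. Constraints that combine timing and resources reduce the gap to $O(\log\nu)$. No linear formulation of polynomial size improves this order in the worst case, and a constant gap requires $2^{\nu^{\Omega(1)}}$ inequalities.

These results concern total lifetime rather than the peak register count. They apply to formulations fixed before the widths are known, so they do not limit branching, or cuts generated for a particular objective. For formulations of superpolynomial size, we do not know whether the dependence on $k$ in Theorem 1 is optimal.
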